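\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{Generalized Gaussian Unitary Ensemble:\\ the Limit Density by One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}

We consider $n\times n$ Hermitian matrices with density proportional to $|\det X|^{2\mu_n}e^{-\tr X^2}$, where $\mu_n\ge0$ and $\mu_n/n\to c\in[0,\infty)$. Bouali proved that the mean eigenvalue distribution, scaled by $1/\sqrt n$, converges weakly to an explicit deformation of the semi-circle law. We give a short, elementary proof. One integration by parts and a change of sign of one eigenvalue at a time yield an explicit estimate of the mean Cauchy transform for every $n$. No orthogonal polynomials, variance bounds or potential theory are needed.

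\section{Introduction}

Wigner's semi-circle law describes the eigenvalues of a large Gaussian Hermitian matrix. If the Gaussian weight is multiplied by $|\det X|^{2\mu}$, with $\mu$ proportional to the dimension, the spectrum splits into two intervals. In physics this is the Gaussian Penner model (see Brower, Deo, Jain, Tan 1993 \cite{BDJT}). The convergence of its mean eigenvalue distribution is the main theorem of (Bouali 2014 \cite{B1}), where it is derived from generalized Hermite polynomials and a hypergeometric formula for a Laplace transform.

Several other routes are available. One uses equilibrium measures (Bouali 2014 \cite{B2}). Another uses the determinantal structure to split the squared eigenvalues into two Laguerre ensembles (Forrester 2006 \cite{F}; for $\mu=0$ see also Edelman, La Croix 2014 \cite{EL}). It then needs the Marchenko--Pastur law, which can be obtained from the three-term recurrence by counting paths (Hardy 2017 \cite{H}). A third is the method of loop equations (see Pastur 1999 \cite{P}), which is the closest to ours. There, integration by parts gives a quadratic equation in the mean for the empirical Cauchy transform $G$. One then bounds the variance of $G$, in order to replace $\E[G^2]$ by $(\E G)^2$, and concludes by compactness or by stability of the equation. For the non-Gaussian ensembles of \cite[\S3]{P}, the variance bound is imported from the theory of orthogonal polynomials.

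In this paper the integration by parts computes $\E G$ directly. We factor the quadratic as $(G-g)(G-g^*)$, where $g$ is the root that $\E G$ should approach, and we integrate against the bounded function $1/(G-g^*)$. What is left is linear in $G$, so the variance bound and the step after it disappear. The factor $|\det X|^{2\mu}$ contributes one more term, which we bound using only the antisymmetry and the degree of the Vandermonde determinant. Besides calculus, the proof uses Weyl's integration formula and the lemmas of Scheff\'e and Slutsky.

Several ingredients are known. Loop equations are tested against polynomials in $G$ and $\overline G$ in \cite[\S2.1]{P} and in (Bourgade, Mody, Pain 2021 \cite[\S2.2]{BMP}). It is standard to separate the two roots by their imaginary parts. The difference quotient in Lemma~\ref{reflection} is that of the one-dimensional Dunkl operator (Rosenblum 1994 \cite{R}), and the substitution in Lemma~\ref{density} is the classical one of Cauchy, Schl\"omilch and Boole. What we have not found in the literature is the test function $1/(G-g^*)$ and its combination with Lemma~\ref{reflection}.

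Section 2 states the theorem, and Section 2.1 contains the whole proof. The almost sure results of \cite[\S3]{B1} are separate statements and are not treated here.

The model is as follows. Let $H_n$ be the space of $n\times n$ complex Hermitian matrices, with Lebesgue measure $dX$. For $\mu\ge0$ put
$$\mathbb{P}_{n,\mu}(dX)=\frac1{C_n}|\det X|^{2\mu}e^{-\tr X^2}\,dX,$$
where $C_n$ makes the total mass equal to one.

\section{Statistical distribution of the eigenvalues}

The statistical distribution of the eigenvalues is the probability measure $\nu_n$ on $\R$ such that, for bounded measurable $\varphi$,
$$\int_\R\varphi(t)\,\nu_n(dt)=\int_{H_n}\frac1n\tr\varphi(X)\,\mathbb{P}_{n,\mu}(dX).$$
Let $x=(x_1,\dots,x_n)$ be the eigenvalues of $X/\sqrt n$, in uniformly random order. Weyl's integration formula says that $x$ has density $p=\Delta^2W$, where
$$\Delta(x)=\prod_{j<k}(x_j-x_k),\qquad W(x)=\frac1{Z_n}\prod_{j=1}^n|x_j|^{2\mu}e^{-nx_j^2},$$
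and $Z_n$ is a constant. We write $\E$ for integration against $p$. All the $x_j$ have the same law, namely the image of $\nu_n$ under $t\mapsto t/\sqrt n$.

\begin{theorem}\label{main}{\rm (\cite[Theorem 2.1]{B1})}---
Take $\mu=\mu_n\ge0$, with $\mu_n/n\to c\in[0,\infty)$. Put
$$a=\sqrt{1+c-\sqrt{1+2c}},\qquad b=\sqrt{1+c+\sqrt{1+2c}},$$
and let
$$f_c(t)=\frac1{\pi|t|}\sqrt{(t^2-a^2)(b^2-t^2)}$$
for $t\neq0$ in $S=[-b,-a]\cup[a,b]$, and $f_c(t)=0$ otherwise. Then, for every bounded continuous function $\varphi$ on $\R$,
$$\lim_{n\to\infty}\int_\R\varphi\Big(\frac t{\sqrt n}\Big)\nu_n(dt)=\int_S\varphi(t)f_c(t)\,dt.$$
\end{theorem}

The case $c=0$ gives the semi-circle law on $[-\sqrt2,\sqrt2]$.

\subsection{Integration by parts method}

The first lemma controls the term that will come from $|\det X|^{2\mu}$.

\begin{lemma}\label{reflection}---
Let $\mu>0$, and let $\Phi:\R^n\to\C$ be a bounded $C^1$ function with $|\partial_j\Phi|\le L$ for all $j$. Then
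$$\Big|\E\Big[\Phi\sum_{j=1}^n\frac1{x_j}\Big]\Big|\le nL.$$
\end{lemma}

\noindent{\bf Proof.}--- For a function $F$ on $\R^n$, let $F_j$ be obtained by replacing $x_j$ with $-x_j$. The sum $\sum_j(\Delta-\Delta_j)/x_j$ is a polynomial. A transposition of the variables permutes its terms and changes their signs, so it is antisymmetric, hence divisible by $\Delta$. Its degree is less than that of $\Delta$, so it is zero. Therefore
$$\E\Big[\Phi\sum_j\frac1{x_j}\Big]
=\sum_j\int_{\R^n}\frac{\Phi}{x_j}\,\Delta\Delta_jW\,dx
=\sum_j\int_{\R^n}\frac{\Phi-\Phi_j}{2x_j}\,\Delta\Delta_jW\,dx.$$
The integrals converge absolutely because $\mu>0$, and the second equality holds because $\Delta\Delta_jW$ is even in $x_j$. Finally $|\Phi-\Phi_j|\le2L|x_j|$, and
$\int|\Delta\Delta_j|W\le\frac12\int(\Delta^2+\Delta_j^2)W=1$.\hfill$\square$

\medskip
Fix $z\in\C$ with $y=\im z>0$, and put
$$G=G(z)=\frac1n\sum_{j=1}^n\frac1{z-x_j},\qquad w=z-\frac{\mu}{nz}.$$
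Then $\im G<0$ and $\im w\ge y$. The roots of $\zeta^2-2w\zeta+2$ have product $2$ and non-real sum $2w$, so their imaginary parts have opposite signs. Let $g=g(z)$ be the root in the lower half-plane and $g^*=2w-g$ the other one. Since $\im g^*\ge2y$,
\begin{equation}\label{gap}
|G-g^*|\ge2y\qquad\text{for all }x\in\R^n.
\end{equation}

\begin{proposition}\label{estimate}---
For all $n\ge1$, $\mu\ge0$ and $y=\im z>0$,
$$|\E G(z)-g(z)|\le\frac{1+2\mu}{4n^2y^5}.$$
\end{proposition}

\noindent{\bf Proof.}--- Almost everywhere,
$$\frac1p\sum_j\partial_j\Big(\frac p{z-x_j}\Big)
=\sum_j\frac1{(z-x_j)^2}+\sum_{j\ne k}\frac2{(z-x_j)(x_j-x_k)}
-2\sum_j\frac{nx_j-\mu/x_j}{z-x_j}.$$
Averaging the terms $(j,k)$ and $(k,j)$ turns the second sum on the right into $\sum_{j\ne k}(z-x_j)^{-1}(z-x_k)^{-1}$, so the first two sums add up to $n^2G^2$. In the third we use the partial fraction expansion
$$\frac{nt-\mu/t}{z-t}=\frac{nw}{z-t}-n-\frac\mu{zt}.$$
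As $G^2-2wG+2=(G-g)(G-g^*)$, we obtain
\begin{equation}\label{loop}
\frac1p\sum_j\partial_j\Big(\frac p{z-x_j}\Big)=n^2(G-g)(G-g^*)+\frac{2\mu}z\sum_j\frac1{x_j}.
\end{equation}
Here and below, the last term is omitted when $\mu=0$.

Now take $\Phi=1/(G-g^*)$. By \eqref{gap} it is smooth and bounded, and
$$|\partial_j\Phi|=\frac1{n|z-x_j|^2\,|G-g^*|^2}\le L:=\frac1{4ny^4}.$$
Multiply \eqref{loop} by $\Phi p$ and integrate by parts. This is allowed, with no boundary terms, because $p$ is absolutely continuous in each variable, decays at infinity and has integrable partial derivatives. We get
\begin{equation}\label{identity}
n^2(\E G-g)=-\E\Big[\sum_j\frac{\partial_j\Phi}{z-x_j}\Big]-\frac{2\mu}z\,\E\Big[\Phi\sum_j\frac1{x_j}\Big].
\end{equation}
The first term on the right has modulus at most $nL/y$. By Lemma~\ref{reflection}, the second has modulus at most $2\mu nL/y$. These bounds add up to $(1+2\mu)/(4y^5)$.\hfill$\square$

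\medskip
The last lemma writes $f_c$ as the semi-circle density evaluated at $t-c/t$. We put $u_+=\max(u,0)$.

\begin{lemma}\label{density}---
For $c\geq0$ and $t\ne0$ we have $f_c(t)=\frac1\pi\sqrt{\big(2-(t-c/t)^2\big)_+}$. Moreover $\int_\R f_c(t)\,dt=1$.
\end{lemma}

\noindent{\bf Proof.}--- Since $a^2+b^2=2+2c$ and $a^2b^2=c^2$,
$$(t^2-a^2)(b^2-t^2)=2t^2-(t^2-c)^2,$$
which gives the formula. The semi-circle density $f_0$ has integral one. If $c>0$, the map $t\mapsto s=t-c/t$ is an increasing diffeomorphism from each of $(0,\infty)$ and $(-\infty,0)$ onto $\R$. Its two inverses $t_\pm(s)$ are the roots of $t^2-st-c$, so $t_+(s)+t_-(s)=s$. Hence $\int f_c(t)\,dt=\int f_0(s)\,(t_+'(s)+t_-'(s))\,ds=1$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}--- We must show that $x_1$ converges in law to $f_c(t)\,dt$. Let $y_n=n^{-1/6}$, and let $\xi$ be a standard Cauchy variable independent of $x$. The density of $x_1+y_n\xi$ is
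$$u_n(t)=\frac1\pi\,\E\,\frac{y_n}{(t-x_1)^2+y_n^2}=-\frac1\pi\im\E G(t+iy_n).$$
Since $\mu_n=O(n)$, Proposition~\ref{estimate} gives
$$u_n(t)=-\frac1\pi\im g(t+iy_n)+O(n^{-1/6}).$$
Fix $t\ne0$. At $z=t+iy_n$, the number $w$ tends to the real number $s=t-c/t$, so the pair of roots $\{g,g^*\}$ tends to $\{s\pm\sqrt{s^2-2}\}$. The smaller of their imaginary parts is $\im g$, which therefore tends to $-\sqrt{(2-s^2)_+}$. By Lemma~\ref{density}, $u_n(t)\to f_c(t)$, and $f_c$ is a probability density.

Probability densities that converge almost everywhere to a probability density converge in $L^1$ (Scheff\'e's lemma). So $x_1+y_n\xi$ converges in law to $f_c(t)\,dt$. Subtracting a variable that tends to zero in probability, here $y_n\xi$, does not change a limit in law (Slutsky's lemma). Thus $x_1$ has the same limit.\hfill$\square$

\medskip
\noindent{\bf Remark.}--- For $\mu>0$ the density $p$ vanishes on the hyperplanes $x_j=0$, so \eqref{identity} remains true after conditioning on the number of positive eigenvalues. The integration by parts thus does not see how the eigenvalues are shared between the two half-lines. That information comes from the sign changes in Lemma~\ref{reflection}.

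\end{document}
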